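# On the Degree of Uniform Sparse Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Thresholding estimates the coefficients of an $M$-sparse trigonometric polynomial by linear functions of its samples. To work for all such polynomials at once, it needs on the order of $M^2$ random samples or more. We determine what is gained by estimates that are polynomials of higher degree in the samples.

Suppose that there are $N=M^{a+o(1)}$ random samples with $1<a<2$, and $D\ge M^7$ admissible frequencies with $\log D=M^{o(1)}$. Let the coefficients have integer real and imaginary parts bounded by a constant $R\ge R_0(a,\varepsilon)$. With high probability, the least degree that gives all coefficients uniformly with error below $1/2$ lies between $M^{\beta(a)-\varepsilon}$ and $M^{\beta(a)+\varepsilon}$, where
$$\beta(a)=\sum_{j\ge1}\big(2^{-j}a-a+1\big)_+ .$$
This exponent has infinitely many break points and tends to $1$ as $a\to1$.

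We also treat arbitrary matrices with $N$ rows and at least $4N$ columns. For $M$-sparse vectors with real entries in $[-1,1]$, no polynomial of degree at most $M/(100\sqrt N)$ can tell by its sign whether a certain entry is $0$ or $1$.

**Key Words:** random sampling, trigonometric polynomials, thresholding, uniform recovery, polynomial approximation, compressed sensing.

**AMS Subject classification:** 94A20, 42A05, 41A10.

## 1 Introduction

In compressed sensing, a vector $c\in\mathbb C^D$ with at most $M$ non-zero entries is to be found from $N\ll D$ linear measurements. A method is *uniform* if one measurement matrix serves for all such vectors. For random Fourier measurements, Basis Pursuit is uniform with $N$ linear in $M$ up to logarithmic factors [6]. Thresholding needs about as few samples for one given vector of bounded dynamic range [8]. However, Rauhut [12] showed that it is not uniform unless $N$ is at least of order $M^2$.

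Thresholding compares *linear* functions of the data, so one may ask whether a mildly non-linear rule would remove the obstruction. Iterative methods such as regularized orthogonal matching pursuit [10], CoSaMP [9] and iterative hard thresholding [4] are uniform with nearly linear $N$. So is orthogonal matching pursuit with extra steps [15]. But these results do not say how much non-linearity is necessary.

We measure non-linearity by degree. Each coefficient is estimated by a polynomial of degree $t$ in the samples, and this polynomial may depend on the sampling set in any way. Degree is a standard measure in complexity theory [11] and in high-dimensional estimation [13].

Our main result determines the exponent of the least degree for random sampling. It assumes bounded integer coefficients with a sufficiently large bound, $D\ge M^7$ and $\log D=M^{o(1)}$. For $N=M^a$, $1<a<2$, the least degree is
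$$\max_{J\ge1}\;N^{1-2^{-J}}\Big(\frac MN\Big)^J \tag{1.1}$$
up to a factor $M^{\pm\varepsilon}$. Thus estimates of degree $M^{o(1)}$ still need $M^{2-o(1)}$ samples. At the sampling rate of Basis Pursuit, degree one suffices for each given signal, while uniformity requires degree $M^{1-\varepsilon}$.

The term $J=1$ of (1.1) is $M/\sqrt N$. Up to the factor $M^{-\varepsilon}$, it remains a lower bound for every sampling set on the grid. If the coefficients may be arbitrary numbers in $[-1,1]$, it is a lower bound up to a constant factor for every matrix with $D\ge4N$.

The counterexample in [12], credited there to Vershynin, uses coefficients proportional to the correlations with an absent frequency, so that the signal imitates this frequency. We use a randomized version that imitates an arbitrary short vector up to high-order moments, and let it cancel a second, sparser signal. This turns an estimate of degree $t$ for sparsity $M$ into one of degree about $t^2N/M^2$ for sparsity about $M^2/N$. Randomized rounding performs the same reduction in reverse. Iterating the two reductions gives (1.1).

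## 2 Notation and Previous Results

Let $\Gamma=\{0,\dots,m-1\}^d$ with $m\ge2$, and let $D=m^d$. We sample $f(x)=\sum_{k\in\Gamma}c_ke^{2\pi ik\cdot x}$ on $X=(x_1,\dots,x_N)$. The data are $y=\mathcal F_Xc$, where $\mathcal F_X$ has the columns $\phi_k=(e^{2\pi ik\cdot x_j})_{j=1}^N$. As in [12], there are two probability models:

1. the $x_j$ are independent and uniform on $[0,1]^d$;
2. the $x_j$ are independent and uniform on the grid $\frac1m\mathbb Z_m^d$.

We write $|v|$ for the Euclidean norm and $\|v\|_0$ for the number of non-zero entries. The restricted isometry constant $\delta_s(A)$ is the maximum of $\|A_S^*A_S-I\|$ over all sets $S$ of at most $s$ columns.

**Theorem 2.1** ([6, Theorem 12.31]). *Let $0<\delta<1$ and $N\ge C\delta^{-2}s\log^4D$, where $C$ is an absolute constant. In both models, $\delta_s(N^{-1/2}\mathcal F_X)\le\delta$ with probability at least $1-D^{-\log^3D}$.*

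Consequently Basis Pursuit recovers all $M$-sparse vectors with high probability once $N\ge CM\log^4D$. Thresholding instead selects the $M$ largest of the numbers $|\langle y,\phi_k\rangle|$. The following theorem is our starting point.

**Theorem 2.2** ([12, Theorem 3.1]). *Let $M\le D/4$, $K>2$ and $N\le M^2/(4K)-7(M-1)/2$. In both models, with probability exceeding $1-4/M-(K-1)^{-2}$, thresholding fails for some $M$-sparse vector.*

For the corresponding phenomenon with Gaussian matrices, see [5]. For general linear estimates, quadratic lower bounds follow from rank bounds for perturbed identity matrices [1].

Koehler and Risteski [7] compare polynomials with neural networks in a statistical model of sparse regression. They ask whether polynomials of polylogarithmic degree can match the guarantees of $\ell_1$-methods under the restricted isometry property. Our results answer the uniform version of this question in the negative. A different obstruction, for networks with one hidden layer, appears in [2]. We know of no earlier tradeoff between degree and number of measurements for uniform recovery.

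We now define the quantity to be studied. Let $\mathcal C(M,R)$ be the set of $M$-sparse vectors $c\in\mathbb C^\Gamma$ whose real and imaginary parts are integers in $[-R,R]$. Let $t_X(M,R)$ be the least $t$ for which there are polynomials $p_k$, $k\in\Gamma$, of degree at most $t$ in $\operatorname{Re}y$ and $\operatorname{Im}y$, with
$$|p_k(\mathcal F_Xc)-c_k|<\tfrac12\qquad\text{for all }c\in\mathcal C(M,R),\ k\in\Gamma. \tag{2.1}$$
If there is no such $t$, we put $t_X(M,R)=\infty$. Under (2.1), the indices of the $M$ largest numbers $|p_k(y)|$ contain the support, and rounding gives $c$.

Thresholding corresponds to $p_k(y)=\langle y,\phi_k\rangle/N$. By the concentration arguments of [8], this choice satisfies (2.1) with high probability if $N\ge CR^2M^2\log D$. For one given $c$, it has the required accuracy already when $N\ge CR^2M\log D$.

## 3 Main Results

In asymptotic statements $M\to\infty$, and $N,m,d$ depend on $M$. For $1<a<2$ put
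$$\beta(a)=\sum_{j\ge1}\big(2^{-j}a-(a-1)\big)_+=\max_{J\ge1}\big[a(1-2^{-J})-J(a-1)\big].$$

**Theorem 3.1.** *For $1<a<2$ and $\varepsilon>0$ there is $R_0$ such that the following holds for every fixed integer $R\ge R_0$. Suppose*
$$D\ge M^7,\qquad \log D=M^{o(1)}, \tag{3.1}$$
*and choose $N=M^{a+o(1)}$ points according to model (1) or (2). Then, with probability tending to one,*
$$M^{\beta(a)-\varepsilon}\le t_X(M,R)\le M^{\beta(a)+\varepsilon}.$$
*The upper bound holds for every fixed $R\ge1$.*

The function $\beta$ is continuous and piecewise linear, with break points at $a=2^j/(2^j-1)$. The first three regimes are as follows.

| Number of samples | Degree, up to $M^{\pm\varepsilon}$ |
|---|---|
| $M^{4/3}\le N<M^2$ | $M/N^{1/2}$ |
| $M^{8/7}\le N\le M^{4/3}$ | $M^2/N^{5/4}$ |
| $M^{16/15}\le N\le M^{8/7}$ | $M^3/N^{17/8}$ |

The proof uses only the deterministic properties (4.1) and (4.2) below, so it applies to every matrix that has them. The lower bound also holds for every larger class of signals.

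Below the critical degree, a polynomial estimate is asymptotically no better than the constant zero. We state this for the usual sampling rate of compressed sensing.

**Corollary 3.2.** *For every $\varepsilon>0$ there is an integer $R$ with the following property. Assume (3.1), and choose $N\le M^{1+o(1)}$ points according to model (1) or (2). With probability tending to one, for every $k$ there is a probability distribution on $\mathcal C(M,R)$, depending on $X$, under which $\operatorname{Re}c_k=\pm1$ and*
$$\mathbb E\,|p(\mathcal F_Xc)-\operatorname{Re}c_k|^2\ge1-o(1)$$
*for all polynomials $p$ of degree at most $M^{1-\varepsilon}$.*

For $N\ge CM\log^4D$, Basis Pursuit reconstructs every signal drawn from this distribution exactly.

The next result shows that for $a\ge4/3$ no sampling set on the grid has a better exponent than a random one.

**Theorem 3.3.** *For $1<a<2$ and $\varepsilon>0$ there is an integer $R$ with the following property. Let $D\ge M^7$ and $N=M^{a+o(1)}$. Then for large $M$, every set $X$ of $N$ points of $\frac1m\mathbb Z_m^d$ satisfies $t_X(M,R)\ge M^{1-a/2-\varepsilon}$.*

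If small non-zero coefficients are allowed, as in the counterexample of [12], no structure of the matrix is needed. Nor does the polynomial have to be bounded on the signals.

**Theorem 3.4.** *Let $\Phi\in\mathbb C^{N\times D}$ be arbitrary with $D\ge4N$, and let $1\le t\le M/(100\sqrt N)$. There is an index $k$ such that no real polynomial $p$ of degree at most $t$ in the real and imaginary parts of the data satisfies*
$$p(\Phi x)>0\ \text{ if }x_k=1,\qquad p(\Phi x)\le0\ \text{ if }x_k=0$$
*for all $M$-sparse $x\in[-1,1]^D$.*

## 4 Proofs

We work with real $n\times D$ matrices $A$ whose columns $\psi_1,\dots,\psi_D$ have norm one. Except in the proof of Theorem 3.4, we assume
$$n=M^{a+o(1)},\qquad 1<a<2,\qquad D\ge M^7.$$
We fix a small $\varepsilon>0$ and put $\tau=M^\varepsilon$. All claims are meant for large $M$. Bounds on the entries of signals are constants, and $o(1)$ is uniform in indices, signals and polynomials.

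We consider two properties of $A$:
$$\delta_s(A)\le\sqrt{\kappa s/n}\quad\text{for all }s\le n/\kappa,\quad\text{where }1\le\kappa=M^{o(1)}, \tag{4.1}$$
$$AA^T\succeq\frac D{2n}\,I. \tag{4.2}$$

**Lemma 4.1.** *Regard $N^{-1/2}\mathcal F_X$ as a real matrix with $2N$ rows and $2|\Gamma|$ columns. Under the assumptions of Theorem 3.1, it satisfies (4.1) and (4.2) with probability tending to one. It satisfies (4.2) whenever $X$ consists of distinct grid points.*

*Proof.* Theorem 2.1 and a union bound over $s$ give (4.1) with $\kappa=O(\log^4|\Gamma|)$.

The matrix $|\Gamma|^{-1}\mathcal F_X\mathcal F_X^*$ has ones on the diagonal. By Parseval's identity, each other entry has second moment $1/|\Gamma|$. Its squared Frobenius distance from $I$ therefore has expectation at most $N^2/|\Gamma|=o(1)$, which gives (4.2). For distinct grid points this matrix equals $I$. ∎

Put
$$\mathcal S(s,R)=\{x\in\mathbb Z^D:\|x\|_0\le s,\ \|x\|_\infty\le R\},\qquad \mathcal S_k(s,R)=\{x\in\mathcal S(s,R):x_k=\pm1\}.$$
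Polynomials on $\mathbb R^n$ are extended holomorphically to $\mathbb C^n$. Let $b_T$ denote the vector that equals $b$ on $T$ and vanishes elsewhere. If $h$ is a polynomial of degree at most $t$ in $b\in\mathbb R^D$, inclusion–exclusion gives
$$h(b)=\sum_{|V|\le t}\ \sum_{T\subset V}(-1)^{|V\setminus T|}h(b_T). \tag{4.3}$$
The terms with $|V|>t$ vanish because every monomial misses a variable in $V$.

We begin with the upper bound. Call a triple $(s,R,t)$ *easy* if for every $k$ there is a real polynomial $p$ of degree at most $t$ such that
$$p(Ax)=x_k+o(1)\ \text{ on }\mathcal S(s,R),\qquad |p(y)|\le(6\max\{1,|y|\})^t\ \text{ on }\mathbb C^n.$$

**Lemma 4.2.** *Assume (4.1). Let $\max\{2,\tau s^2/n\}\le r\le s\le2M$ and $1\le t'\le r$. If $(r,2R,t')$ is easy, then $(s,R,t)$ is easy with $t=\lceil C_R\sqrt{rt'}\log D\rceil$.*

*Proof.* We first define a smooth random rounding. Let $P=2R+1$, and let $K(u)$ be the multiple of $\cos^{2\nu}(\pi u/P)$ that has integral one over a period. The normalizing factor is at most $(2\nu+1)/P$. Put
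$$\omega_i(u)=\int_{i-1/2}^{i+1/2}K(u-v)\,dv,\qquad i=-R,\dots,R.$$
These entire functions sum to one and are non-negative on $\mathbb R$. They satisfy $\sum_i|\omega_i(u)|\le e^{3\nu(1+|u|)}$ on $\mathbb C$. For a suitable $\nu=O_R(\log D)$ and real $u$ with $|u-i|\le1/4$,
$$\omega_i(u)\ge1-(2\nu+1)\cos^{2\nu}\big(\pi/(4P)\big)\ge1-D^{-10}.$$

Let $p'$ be the polynomial for $(r,2R,t')$ and the index $k$. Define the entire function
$$F(y)=\sum_{b\in\{-R,\dots,R\}^D}\big(b_k+p'(y-Ab)\big)\prod_{j=1}^D\omega_{b_j}(\psi_j^Ty).$$

Let $x\in\mathcal S(s,R)$ and $u=A^TAx$. For every set $V$ with $|V|\le s$,
$$|(u-x)_V|^2\le\delta_{2s}^2R^2s\le2\kappa R^2s^2/n\le r/32. \tag{4.4}$$
Hence $|u_j-x_j|>1/4$ for at most $r/2$ indices.

The value $F(Ax)$ is an expectation over independent variables $b_j$. At each of the remaining indices, $b_j\ne x_j$ has probability at most $D^{-10}$. This happens more than $r/2$ times with probability at most $D^{-9r/2}$. Outside that event $x-b\in\mathcal S(r,2R)$, so $b_k+p'(A(x-b))=x_k+o(1)$. On that event the error is at most $2R+(12RD)^{t'}\le D^{2r}$. Thus $F(Ax)=x_k+o(1)$.

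Next we bound $F$ at complex points. Suppose that $|y|\le1$, or that $y=\zeta Ax$ with $|\zeta|\le4$. Then $|y|\le D$ and, using (4.4) in the second case,
$$\sum_{j\in V}|\psi_j^Ty|\le4(R+1)\sqrt{rt'}\qquad\text{for }|V|\le t'.$$
Apply (4.3) to $h(b)=b_k+p'(y-Ab)$, which has degree at most $t'$. We have $|h(b_T)|\le D^{2t'}$ for $|T|\le t'$. In the term belonging to $V$, the weights with $j\notin V$ sum to one. Therefore
$$|F(y)|\le(D+1)^{t'}2^{t'}D^{2t'}\exp\!\big(3\nu(t'+4(R+1)\sqrt{rt'})\big)\le e^t$$
if $C_R$ is large enough.

Let $p$ be the Taylor polynomial of $F$ of degree $t$ at the origin. Cauchy's estimate in $\zeta$ gives
$$|p(Ax)-F(Ax)|\le e^t\sum_{i>t}4^{-i}=o(1).$$
Each homogeneous part of $F$ is bounded by $e^t$ on the unit ball. Since $(t+1)e^t\le6^t$, the required growth bound for $p$ follows. ∎

For the lower bound, fix $k$ and put $\sigma=M^2$ and $Q=\lceil2/\varepsilon\rceil$. For $\varrho>0$ let
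$$\|p\|_\varrho=\max\{|p(v)|:v\in\mathbb C^n,\ |v|\le\varrho\}.$$
Call $(s,R,t)$ *hard* if every complex polynomial $p$ of degree at most $t$ satisfies
$$\|p\|_\sigma\le\sigma^t\max_{x\in\mathcal S_k(s,R)}|p(Ax)|, \tag{4.5}$$
$$\max_{x\in\mathcal S_k(s,R)}|p(Ax)-x_k|\ge1-o(1). \tag{4.6}$$
Inequality (4.6) is the desired conclusion, and (4.5) is needed for the induction. Every triple $(s,1,0)$ with $s\ge1$ is hard.

**Lemma 4.3.** *Assume (4.1) and (4.2). Let $(r,R',t')$ be hard with $r\ge\tau(t'+1)$, and put*
$$s=\lceil\tau^2\sqrt{rn}\,\rceil,\qquad t=\big\lfloor\tfrac12\sqrt{r(t'+1)}\big\rfloor.$$
*If $s\le M$, then $(s,R'+Q,t)$ is hard and $s\ge\tau(t+1)$.*

**Lemma 4.4.** *Assume (4.2) and $\varepsilon<(2-a)/4$. Then (4.6) holds with $s=M$, $R=Q$ and $t=\lfloor M/(2\tau^2\sqrt n)\rfloor$.*

We prove these two lemmas in the next section. Here we deduce the main results.

*Proof of Theorem 3.1.* By Lemma 4.1 we may assume (4.1) and (4.2). When complex vectors are identified with real ones,
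$$\mathcal S(M,R)\subset\mathcal C(M,R)\subset\mathcal S(2M,R).$$

For the upper bound, let $a'=a-\varepsilon>1$ and $\alpha_i=a'-2^i(a'-1)$. Let $J$ be the first index with $\alpha_J<a/2$. Since $\alpha_{i+1}=2\alpha_i-a'$, we have
$$1=\alpha_0>\alpha_1>\dots>\alpha_J\ge\varepsilon.$$
Put $s_0=2M$ and $s_{i+1}=\lceil\tau s_i^2/n\rceil$, so that $s_i=M^{\alpha_i+o(1)}$ for $i\le J$.

The triple $(s_J,2^JR,1)$ is easy, because $\psi_k^TAx$ differs from $x_k$ by at most $\delta_{s_J+1}2^JR\sqrt{s_J}=o(1)$. Put $t_J=1$. Lemma 4.2 shows successively that $(s_i,2^iR,t_i)$ is easy with
$$t_i=O\big(\sqrt{s_{i+1}t_{i+1}}\,\log D\big)\le s_i.$$
The exponent of $t_0$ is at most
$$\sum_{j=1}^J2^{-j}\alpha_j=\sum_{j=1}^J\big(2^{-j}a'-(a'-1)\big)\le\beta(a').$$
Since $\beta$ is continuous and $\varepsilon$ is arbitrarily small, the upper bound follows.

For the lower bound, let $J\ge1$ now be the number of positive terms in the series for $\beta(a)$. Then $a>2^J(a-1)$. Put
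$$\alpha_i=a+4\varepsilon-2^{J-i}(a-1+5\varepsilon),\qquad 0\le i\le J.$$
For small $\varepsilon$ we have $\varepsilon<\alpha_0<\dots<\alpha_J=1-\varepsilon$. Moreover $\alpha_{i+1}=(\alpha_i+a)/2+2\varepsilon$.

Start from the hard triple $(\lceil M^{\alpha_0}\rceil,1,0)$ and apply Lemma 4.3 $J$ times. After $i$ steps the sparsity is $M^{\alpha_i+o(1)}\le M$. The final degree has exponent
$$\sum_{i=0}^{J-1}2^{i-J}\alpha_i=(a+4\varepsilon)(1-2^{-J})-J(a-1+5\varepsilon)\ge\beta(a)-5J\varepsilon.$$
By (4.6), no polynomials of this degree satisfy (2.1) when $R\ge1+JQ$. Replacing $\varepsilon$ by a sufficiently small multiple completes the proof. ∎

*Proof of Corollary 3.2.* Choose $a>1$ with $\beta(a)>1-\varepsilon/2$, and add independent points to $X$ until it has $\lceil M^a\rceil$ points. A polynomial in the original samples is also a polynomial in the enlarged set of samples. The preceding proof therefore gives (4.6) on $\mathcal S_k(M,R)$ for degree $M^{1-\varepsilon}$ and a suitable $R$.

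By duality there is a signed measure $\mu$ of total variation one on this finite set that annihilates all the functions $p(Ax)$ and satisfies $\int x_k\,d\mu\ge1-o(1)$. Then
$$\int|p(Ax)-x_k|\,d|\mu|\ge1-o(1).$$
The Cauchy–Schwarz inequality shows that $|\mu|$ is the required distribution. ∎

Theorem 3.3 follows directly from Lemmas 4.1 and 4.4, again after decreasing $\varepsilon$.

*Proof of Theorem 3.4.* We use the method of matching moments; see [14] for its history. Let $A$ be the real matrix with $n=2N$ rows formed from $\operatorname{Re}\Phi$ and $\operatorname{Im}\Phi$. Its columns $\psi_j$ need not be normalized.

First we find a concentrated null vector, by the rank argument of [1]. Suppose that no $\psi_k$ lies in $\sqrt{2n}\,\operatorname{conv}\{\pm\psi_j:j\ne k\}$. Separating functionals then give a $D\times D$ matrix $G$ of rank at most $n$, with $G_{kk}=1$ and $|G_{kj}|<(2n)^{-1/2}$ for $j\ne k$. This is impossible, since it implies
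$$D^2=(\operatorname{tr}G)^2\le n\|G\|_F^2<nD+D^2/2\le D^2.$$
So there is a null vector with one entry equal to $1$ and $\ell_1$-norm at most $1+\sqrt{2n}$. Dividing by its largest entry, we obtain $h$ and $k$ with
$$Ah=0,\qquad h_k=\|h\|_\infty=1,\qquad \|h\|_1\le3\sqrt N.$$

Next we construct random vectors $Y,Y'$, each with independent entries, such that $Y_j-h_j$ and $Y'_j$ have the same moments up to order $t$. If $|h_j|>1/4$, put $Y_j=h_j$ and $Y'_j=0$. There are at most $12\sqrt N$ such indices, and $k$ is one of them.

For every other $j$, consider the functional $f\mapsto f(-h_j)-f(0)$ on polynomials of degree at most $t$, with the maximum norm on $[-\frac12,\frac12]$. By Bernstein's inequality its norm is at most $3t|h_j|$. It is therefore represented by a difference $\nu_j^+-\nu_j^-$ of positive measures on this interval, of equal mass $m_j\le\frac32t|h_j|$. Let $\tilde\nu_j^-$ be the translate of $\nu_j^-$ by $h_j$, and choose the laws
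$$Y_j\sim\frac{\delta_0+\tilde\nu_j^-}{1+m_j},\qquad Y'_j\sim\frac{\delta_0+\nu_j^+}{1+m_j},$$
where $\delta_0$ here denotes the point mass at zero. All entries lie in $[-1,1]$, and the moments match as required. Hence
$$\mathbb E\,p(AY)=\mathbb E\,p(A(Y-h))=\mathbb E\,p(AY'). \tag{4.7}$$

It remains to deal with outcomes that are not $M$-sparse. Suppose that $p$ has the signs stated in the theorem. Let $S$ be the set of indices at which $Y_j$ is drawn from its second component. The probability of $S$ is proportional to $m^S=\prod_{j\in S}m_j$. The function $f(S)=\mathbb E[p(AY)\mid S]$ is a polynomial of degree at most $t$ in the indicator vector of $S$. It is positive for $|S|\le M_1:=M-12\sqrt N$.

By (4.3),
$$|f(S)|\le\sum_{T\subset S,\ |T|\le t}2^{|S\setminus T|}f(T).$$
Let $\bar m=\sum_jm_j\le\frac92t\sqrt N$. Then $M_1-t\ge87t\sqrt N\ge4e\bar m$, and so
$$\sum_{|S|>M_1}m^S|f(S)|\le\sum_{|T|\le t}m^Tf(T)\sum_{i>M_1-t}\frac{(2\bar m)^i}{i!}\le\frac12\sum_{|T|\le t}m^Tf(T).$$
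Thus $\mathbb E\,p(AY)>0$. The same argument for $-p$ and $Y'$ gives $\mathbb E\,p(AY')\le0$, which contradicts (4.7). ∎

**Remark.**

- The lower bound in Theorem 3.1 requires a large constant $R$. We do not determine the degree for signals with entries in $\{0,\pm1\}$. The exponent $7$ in (3.1) has not been optimized.
- For $a<4/3$, we do not know whether a specially designed matrix can have a smaller exponent than $\beta(a)$. We also do not know whether $\beta(a)$ remains a lower bound when only the sign of the polynomial is prescribed.
- The results concern degree and make no claim about running time.

## 5 Proofs of Lemmas 4.3 and 4.4

The first three steps are common to both lemmas. For Lemma 4.3 put $L=\tau\sqrt r$. Its assumptions imply $r\le n$ and
$$\tfrac13\sqrt\tau\,(t'+1)\le t\le r\le s/\tau^2. \tag{5.1}$$
In particular $s\ge\tau(t+1)$. For Lemma 4.4 put $s=M$, $t'=0$ and $L=M/(\tau\sqrt n)$. In both cases let $\rho=2t/L$. Then
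$$t'<t\le s/\tau,\qquad \tau\le L\le\frac s{\tau\sqrt n}\le\frac{\sqrt M}\tau,\qquad(\rho\tau)^2\le t'+1. \tag{5.2}$$

Fix a non-zero polynomial $p$ of degree at most $t$. Let $B$ be the maximum of $|p(Ax)|$ over $\mathcal S_k(s,R'+Q)$ for Lemma 4.3, and over $\mathcal S_k(M,Q)$ for Lemma 4.4.

We use three classical inequalities for polynomials $g$ and $f$ of degree at most $t$, on $\mathbb C^n$ and $\mathbb C$ respectively:
$$\|g\|_{\varrho'}\le(\varrho'/\varrho)^t\|g\|_\varrho\qquad(\varrho'\ge\varrho), \tag{5.3}$$
$$\|g(\cdot+u)-g\|_\sigma\le\big(\exp(et|u|/\sigma)-1\big)\|g\|_\sigma, \tag{5.4}$$
$$|f(\zeta)|\le e^{t|\zeta|}\max_{[-1,1]}|f|\qquad(\operatorname{Re}\zeta=0). \tag{5.5}$$
The first is the maximum principle on complex lines. Together with Cauchy's estimate it gives $\|\partial_ug\|_\sigma\le(et|u|/\sigma)\|g\|_\sigma$, and Taylor's formula then gives (5.4). The third follows from the Bernstein–Walsh inequality, since $|\zeta|+\sqrt{1+|\zeta|^2}\le e^{|\zeta|}$.

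**Step 1: smoothing by a sparse background.** Let $q=s/(200QD)$. Let $\mu_0$ be the probability distribution on $\{-Q,\dots,Q\}$ that gives mass $q$ to each non-zero point. For a set $U$ of indices containing $k$, put
$$g_U(v)=\mathbb E\,p(v+Ab),$$
where $b$ vanishes on $U$ and has independent entries with law $\mu_0$ elsewhere.

Since $|Ab|\le Q\|b\|_0$ and $st=o(\sigma)$,
$$\mathbb E\exp(et|Ab|/\sigma)\le\exp\Big(\frac s{100}\big(\exp(etQ/\sigma)-1\big)\Big)=1+o(1).$$
By (5.4), $\frac12\|p\|_\sigma\le\|g_U\|_\sigma\le2\|p\|_\sigma$ for every $U$.

Define
$$\|g\|_*=\sup_{v\in\mathbb C^n}e^{-\rho|v|}|g(v)|,\qquad\Lambda=\max_{U\ni k}2^{-|U|}\|g_U\|_*,\qquad\Lambda_U=2^{|U|}\Lambda.$$
By (5.3), the supremum is attained at a point with $|v|\le t/\rho=L/2$. Hence $\|g_U\|_*\le2\|p\|_\sigma$. In the other direction, (5.3) gives
$$\|p\|_\sigma\le2(2e\sigma/L)^t\|g_U\|_*\le2\sigma^t\Lambda_U. \tag{5.6}$$
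Comparing with $\{k\}$, we see that a maximizing set $U$ satisfies $2^{|U|}\le8\sigma^t$, and so $|U|\le M$. Our aim is to bound $\Lambda$ in terms of $B$.

**Step 2: a background with prescribed mean.** Fix any $U\ni k$ with $|U|\le M$, and let $A'$ consist of the columns outside $U$. By (4.2), $A'A'^T\succeq\frac D{4n}I$. For $w\in\mathbb C^n$ put
$$\theta(w)=A'^T(A'A'^T)^{-1}w.$$
This vector depends linearly on $w$ and satisfies $A'\theta(w)=w$. Moreover,
$$\theta(w)=A'^Tu\ \text{ with }|u|\le\frac{4n|w|}D,\qquad|\theta(w)|^2\le\frac{4n|w|^2}D,\qquad\|\theta(w)\|_1\le2\sqrt n\,|w|. \tag{5.7}$$

Let $\lambda_i$, $|i|\le Q$, be the central difference weights
$$\lambda_0=0,\qquad\lambda_i=\frac{(-1)^{i+1}(Q!)^2}{i\,(Q-i)!\,(Q+i)!}\quad(i\ne0).$$
They satisfy $|\lambda_i|\le1$, and $\sum_i\lambda_if(i)=f'(0)$ for polynomials $f$ of degree at most $2Q$. For $\vartheta\in\mathbb C$ put $\mu_\vartheta(i)=\mu_0(i)+\vartheta\lambda_i$. This is a complex measure of total mass one. For $b$ vanishing on $U$, let $\mu^w(b)=\prod_{j\notin U}\mu_{\theta_j(w)}(b_j)$. Define the polynomial
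$$H(w,v)=\sum_b\mu^w(b)\,p(v-w+Ab).$$
Note that $H(0,v)=g_U(v)$. We claim that
$$|H(w,v)|\le2\Lambda_U\,e^{\rho|v|+t'+1}\qquad\text{for }|w|\le M^{5/2},\ v\in\mathbb C^n. \tag{5.8}$$

Let $f$ be holomorphic and bounded by one on the disc $|\zeta|\le\tau$, and let $|\vartheta|\le1$. Taylor's formula and Cauchy's estimates give, with constants depending only on $Q$,
$$\sum_i\mu_0(i)\big(f(i-\vartheta)-f(i)\big)=-\vartheta f'(0)+O(|\vartheta|^2+q|\vartheta|),$$
$$\vartheta\sum_i\lambda_if(i-\vartheta)=\vartheta f'(0)+O(|\vartheta|^2+\tau^{-2Q}|\vartheta|).$$
The main terms cancel, so
$$\Big|\sum_i\mu_\vartheta(i)f(i-\vartheta)-\sum_i\mu_0(i)f(i)\Big|\le\eta(\vartheta):=C_Q\big(|\vartheta|^2+(q+\tau^{-2Q})|\vartheta|\big). \tag{5.9}$$

Let $|w|\le M^{5/2}$ and $\theta=\theta(w)$. We have $D\ge M^7$, $n=o(M^2)$ and $q+\tau^{-2Q}\le2M^{-4}$. Hence (5.7) shows that $|\theta|=o(1)$ and $\sum_j\eta(\theta_j)=o(1)$.

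Consider the commuting operators
$$T_jg(v)=\sum_i\mu_0(i)\,g(v+i\psi_j),\qquad E_jg(v)=\sum_i\mu_{\theta_j}(i)\,g\big(v+(i-\theta_j)\psi_j\big)-T_jg(v),$$
where $i$ runs over $-Q,\dots,Q$. Then
$$H(w,\cdot)=\prod_{j\notin U}(T_j+E_j)\,p=\sum_{V\cap U=\emptyset}\Big(\prod_{j\in V}E_j\Big)g_{U\cup V}.$$
Each $E_j$ is a combination of translations with coefficient sum zero, so it lowers the degree. Only sets with $\ell=|V|\le t$ contribute.

For such a set and $|\zeta_j|\le\tau$, we have
$$\rho\,\Big|\sum_{j\in V}\zeta_j\psi_j\Big|\le t'+1+\ell.$$
Indeed, in Lemma 4.3 the left side is at most $\rho\tau\sqrt{2\ell}\le(\rho\tau)^2+\ell$, by (4.1). In Lemma 4.4 it is at most $\rho\tau\ell\le\ell$.

Therefore $g_{U\cup V}(v+\sum_j\zeta_j\psi_j)$ is bounded on this polydisc by $2^\ell\Lambda_Ue^{\rho|v|+t'+1+\ell}$. Applying (5.9) in each variable and summing over $V$, we obtain
$$|H(w,v)|\le\Lambda_Ue^{\rho|v|+t'+1}\prod_j\big(1+2e\,\eta(\theta_j)\big).$$
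This proves (5.8).

Let $H_0(w,v)$ be the Taylor polynomial of $H$ in $w$, of degree $t'$ at $w=0$. By (5.2), $2eL/M^{5/2}\le1/\sigma$. Cauchy's estimate and (5.8) now give
$$|H(w,v)-H_0(w,v)|\le4\sigma^{-t'-1}\Lambda_Ue^{\rho|v|}\qquad\text{for }|w|\le2L. \tag{5.10}$$

**Step 3: backgrounds that are not sparse.** Let $\mu$ be a product of signed measures $\mu_j$ on $\{-Q,\dots,Q\}$ with
$$|\mu_j(0)|\le1,\qquad\sum_j\sum_{i\ne0}|\mu_j(i)|\le s/90. \tag{5.11}$$
Then
$$\sum_{\|b\|_0>s/2}|\mu(b)|e^{\|b\|_0}\le e^{-s}\sum_b|\mu(b)|e^{3\|b\|_0}\le e^{-s}\exp(e^3s/90)\le e^{-s/2}.$$
For $|z|\le L$, inequality (5.3) gives
$$|p(z+Ab)|\le(1+Q\|b\|_0/\sigma)^t\|p\|_\sigma\le e^{\|b\|_0}\|p\|_\sigma.$$
Since $s\ge\tau t$ and $t>t'$, we have $2e^{-s/2}\sigma^t\le\sigma^{-t'-1}$. Using (5.6), we conclude that
$$\sum_{\|b\|_0>s/2}|\mu(b)|\,|p(z+Ab)|\le\sigma^{-t'-1}\Lambda_U,\qquad\sum_{\|b\|_0>s/2}|\mu(b)|=o(1). \tag{5.12}$$

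**Step 4: proof of Lemma 4.3.** Let $w$ be real with $|w|\le2L$. By (5.2) and (5.7), $\|\theta(w)\|_1\le4s/\tau$, so $\mu^w$ satisfies (5.11). We show that $\mu^w$ is almost a probability measure.

Its $j$-th factor is non-negative unless $|\theta_j|>q$, and it always has total variation at most $1+2Q|\theta_j|$. Suppose that $|\theta_j|>q$ for $\lfloor n/\kappa\rfloor$ indices. Then (4.1) and (5.7) would give
$$q^2\lfloor n/\kappa\rfloor\le2(8nL/D)^2\le\frac{128\,ns^2}{\tau^2D^2}.$$
This is false for large $M$, because $\kappa=M^{o(1)}$. So there are fewer than $n$ such indices, and the sum of $|\theta_j|$ over them is at most $\sqrt n\,|\theta|\le4nL/\sqrt D=o(1)$. Thus
$$\sum_b|\mu^w(b)|=1+o(1). \tag{5.13}$$

Let $x\in\mathcal S_k(r,R')$ and $z=Ax$. By (4.1), $|z|\le R'\sqrt{2r}\le L$. We have
$$H(v-z,v)=\sum_b\mu^{v-z}(b)\,p\big(A(x+b)\big), \tag{5.14}$$
and $x+b\in\mathcal S_k(s,R'+Q)$ whenever $\|b\|_0\le s/2$. For real $v$ with $|v|\le L$, (5.12) and (5.13) therefore bound the modulus of (5.14) by $2B+\sigma^{-t'-1}\Lambda_U$.

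As a polynomial in $v$, (5.14) has degree at most $t$. This is because each factor $\theta_j(v-z)$ comes with the difference operator with weights $\lambda_i$, which lowers the degree of $p$.

For complex $v$ with $|v|\le L/2$, apply (5.5) to the real segment with centre $\operatorname{Re}v$, direction $\operatorname{Im}v$ and half-length $L/2$. This gives
$$|H(v-z,v)|\le e^{\rho|v|}\big(2B+\sigma^{-t'-1}\Lambda_U\big). \tag{5.15}$$

Now choose $U$ and $v$, with $|v|\le L/2$, that attain the maximum in the definition of $\Lambda$. The polynomial $P(z)=H_0(v-z,v)$ has degree at most $t'$, and $P(v)=g_U(v)$. Apply (4.5) for the hard triple $(r,R',t')$ to $P$. With (5.10) and (5.15) we get
$$\Lambda_Ue^{\rho|v|}=|P(v)|\le\sigma^{t'}\max_{x\in\mathcal S_k(r,R')}|P(Ax)|\le e^{\rho|v|}\big(2\sigma^{t'}B+5\Lambda_U/\sigma\big).$$
The last term can be absorbed on the left. Since $|U|\ge1$, this yields
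$$\Lambda_{\{k\}}\le\Lambda_U\le3\sigma^{t'}B. \tag{5.16}$$
By (5.6) and (5.1),
$$\|p\|_\sigma\le6\sigma^{t'}(2e/L)^t\sigma^tB\le\sigma^tB.$$
This is (4.5) for $(s,R'+Q,t)$.

To prove (4.6), let $\Delta$ be the maximum of $|p(Ax)-x_k|$ over $\mathcal S_k(s,R'+Q)$. We may assume $\Delta\le1$, so that $B\le2$. Use Steps 2 and 3 with $U=\{k\}$ and $v=0$. The measure in (5.14) has total mass one, and $(x+b)_k=x_k$. By (5.12), (5.13) and (5.16),
$$|H(-Ax,0)-x_k|\le\Delta+o(1)\qquad\text{for }x\in\mathcal S_k(r,R').$$
By (5.10) and (5.16), replacing $H$ with $H_0$ changes the left side by at most $24/\sigma$. The polynomial $z\mapsto H_0(-z,0)$ has degree at most $t'$. So (4.6) for $(r,R',t')$ gives $\Delta\ge1-o(1)$. ∎

**Step 5: proof of Lemma 4.4.** Without (4.1), the measure $\mu^w$ may be far from positive. We parametrize the weights by their square roots, as in Bernstein-type inequalities on a simplex; compare [3].

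Choose maximizing $U$ and $v$ as in Step 4, and let $w=v-\psi_k$. Then $|w|\le L$. Consider arrays $\xi=(\xi_{j,i})$ indexed by $j\notin U$ and $0<|i|\le Q$. Let $\pi^\xi$ be the product measure whose $j$-th factor has total mass one and gives mass $\xi_{j,i}^2$ to each $i\ne0$. The function
$$G(\xi)=\sum_b\pi^\xi(b)\,p(\psi_k+Ab)$$
is a polynomial of degree at most $2t$, since each $\xi_{j,i}^2$ comes with a difference operator.

Let $\xi_{j,i}$ be a square root of $q+\theta_j(w)\lambda_i$ with non-negative real part. Then
$$G(\xi)=H(w,v),\qquad|\xi_{j,i}-\sqrt q|\le|\theta_j(w)|/\sqrt q.$$
If $w\ne0$, consider the real arrays
$$\xi(\zeta)=\operatorname{Re}\xi+\zeta\,\frac L{|w|}\operatorname{Im}\xi,\qquad-1\le\zeta\le1.$$
By (5.7),
$$\max_{j,i}|\xi_{j,i}(\zeta)-\sqrt q|\le\frac{8nL}{D\sqrt q}=o(1),\qquad\sum_{j,i}|\xi_{j,i}(\zeta)-\sqrt q|^2\le\frac{32QnL^2}{Dq}=o(s).$$
Since $2QDq=s/100$, each $\pi^{\xi(\zeta)}$ is a probability measure satisfying (5.11). Hence $|G(\xi(\zeta))|\le B+\Lambda_U/\sigma$ by (5.12).

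The array $\xi$ corresponds to a purely imaginary $\zeta$ of modulus $|w|/L$. So (5.5), with degree $2t$, gives
$$|H(w,v)|\le e^{\rho|w|}(B+\Lambda_U/\sigma).$$
If $w=0$, this bound follows directly from (5.12).

Since $t'=0$, we have $H_0(w,v)=g_U(v)$. Using (5.10), $|w|\le|v|+1$ and $\rho\le1/\tau$, we obtain
$$\Lambda_U\le e^{1/\tau}(B+\Lambda_U/\sigma)+4\Lambda_U/\sigma.$$
Thus $\Lambda_{\{k\}}\le\Lambda_U\le3B$.

Let $\Delta$ be the maximum of $|p(Ax)-x_k|$ over $\mathcal S_k(M,Q)$. Again we may assume $\Delta\le1$, so that $B\le2$. Then $g=g_{\{k\}}$ is bounded by $6e$ on the complex ball of radius $\tau$. Cauchy's estimate gives $g(\psi_k)-g(-\psi_k)=o(1)$. On the other hand, (5.12) gives $|g(\pm\psi_k)\mp1|\le\Delta+o(1)$. Hence $\Delta\ge1-o(1)$. ∎
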